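# Exact Rates of Independent Doubly Adaptive Rejection Metropolis Sampling for Smooth Targets With Regular Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent doubly adaptive rejection Metropolis sampling (IA²RMS) draws from a univariate density using a proposal built on a growing set of support points. Its existing analysis asserts that the proposal converges to the target, but gives no rate. We determine the exact almost sure asymptotics of the algorithm for its four local constructions with exponential tails. The target is assumed positive and twice continuously differentiable, with a tail condition that covers Gaussian mixtures and Student densities. After $t$ iterations, the number of support points and the accumulated $L_1$ error are both $(\kappa G+o(1))t^{1/\alpha}$. Here $\alpha=2$ for the piecewise constant proposal, $\alpha=3$ for the other three, $\kappa$ is an explicit constant, and $G$ is an explicit integral of the target. If the relevant derivative has only zeros of finite order, the current error is asymptotic to $(\kappa G/\alpha)t^{1/\alpha-1}$. It is then asymptotically within a universal factor of the error of the best support set of the same size. We also give a smooth log-concave target for which $L_1$ convergence fails with two of the constructions, so some tail condition is needed.**

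***Index Terms*—Adaptive MCMC, adaptive rejection Metropolis sampling, convergence rates, fragmentation processes, Monte Carlo methods.**

## I. Introduction

Many Monte Carlo schemes for Bayesian inference, the Gibbs sampler among them, reduce a multivariate problem to a sequence of univariate ones. They need univariate samplers that tune themselves. Adaptive rejection sampling (ARS) [2] does this for log-concave targets by storing support points and using them to refine its proposal. Adaptive rejection Metropolis sampling (ARMS) [3] handles other targets through a Metropolis–Hastings (MH) correction, but adds points only where the proposal is too large. The IA²RMS algorithm of Martino, Read and Luengo [1] has a second test, which adds points where the proposal is too small.

The main theoretical claim of [1] is that the proposal converges to the target in $L_1$ when the target is bounded and has bounded derivatives. From this, the authors deduce that the probability of adding a point vanishes, and they obtain ergodicity through a theorem of Holden, Hauge and Holden [4]. The scheme was later extended to the class of sticky samplers [5]. To our knowledge, neither the rate of decay of the error nor the growth of the support set has been established.

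Quantitative results exist for related problems. Gilks and Wild [2] observed empirically that the cost of ARS grows roughly as the cube root of the sample size. Derflinger and Hörmann [6] characterized asymptotically optimal deterministic support points for rejection algorithms. Rejection rates for other adaptive samplers on Hölder classes are bounded in [7] and [8], with a nearly matching minimax lower bound in [8]. Nielen and Tse [9] bound the $L_1$ error of linear interpolation under randomized greedy insertion of nodes. These results do not describe the random support set generated by IA²RMS.

In this paper, we describe that set exactly to first order, for positive $C^2$ targets with regular tails. We obtain its size, its spatial distribution and the accumulated error of the proposal, almost surely and with explicit constants. Under a mild nondegeneracy condition we also obtain the current error, and we compare it with that of the best support set.

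The proof starts from the conditional invariance property of [4, Theorem 1]. We use it to show that, in stationarity and on a suitable clock, the intervals between support points split independently of each other. At small scales they resemble the self-similar fragmentations of Filippov [10] and Brennan and Durrett [11]. From Bertoin and Gnedin [12] we take a series for the mean number of fragments and the device of conditioning at an intermediate time. Our process is not self-similar, its rates degenerate at inflection points or modes, and its domain keeps growing. Most of the work goes into these three issues.

Section II recalls the algorithm and shows a limitation of the existing analysis. Section III states the results, Section IV compares them with the experiments of [1], and Section V concludes. All proofs are in the Appendices.

## II. Problem Statement and Background

### A. The IA²RMS Algorithm

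Let $p=e^V$ be the target on a closed interval $\mathcal X\subseteq\mathbb R$. The algorithm is unaffected by rescaling $p$, so we take $\int p=1$. A support set $\mathcal S_t=\{s_1<\dots<s_{m_t}\}$ determines an unnormalized proposal $\pi_t$. Write
$$q_t=\min\{p,\pi_t\},\qquad \beta_t=(1-\pi_t/p)_+,\qquad D_t=\int_{\mathcal X}|\pi_t-p|.$$
From the current state $x$, iteration $t$ proceeds as follows.

1. Draw a candidate $x'$ with density proportional to $\pi_t$.
2. With probability $(1-p(x')/\pi_t(x'))_+$, add $x'$ to the support set and end the iteration.
3. Otherwise the chain takes a *step*. It moves to $x'$ with probability $\min\{1,\,p(x')q_t(x)/(p(x)q_t(x'))\}$, and stays at $x$ otherwise.
4. Let $y$ be the one of $x,x'$ that is not the new state. Add $y$ to the support set with probability $\beta_t(y)$.

The initial state is $x_0$, and the states after successive steps are $x_1,x_2,\dots$

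### B. Proposal Constructions

We call an interval $I=(a,b]$ between consecutive support points a *cell*, and write $\pi_I$ for the proposal on it. Table I lists the four constructions of [1, Section III-C].

**TABLE I. Constructions and their local errors**

| Construction | $\pi_I$ | $r$ | $g$ | $\varphi(z)$ |
|---|---|---|---|---|
| Constant, [1, (7)] | $\max\{p(a),p(b)\}$ | 1 | $\lvert p'\rvert/2$ | $2z$ or $2(1-z)$ |
| Secant, [1, (6)] | exponential of the chord of $V$ | 2 | $p\lvert V''\rvert/12$ | $6z(1-z)$ |
| Trapezoid, [1, (9)] | chord of $p$ | 2 | $\lvert p''\rvert/12$ | $6z(1-z)$ |
| Tangent, [1, (8)] | exponential of the tangent to $V$ at $(a+b)/2$ | 2 | $p\lvert V''\rvert/24$ | $12(z-\frac12)^2$ |

Each $\varphi$ is a probability density on $(0,1)$. In the first row, the choice depends on the sign of $p'$. We set $\alpha=r+1$ throughout.

Suppose that $p$ is positive and $C^2$. For cells $(a,a+h]$ in a compact interval on which $g>0$, Taylor's theorem gives, uniformly as $h\to0$,
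$$|\pi_I-p|(a+hz)=h^r\big(g(a)\varphi(z)+o(1)\big).\tag{1}$$

If $\mathcal X$ is unbounded on the right, the proposal beyond the last support point $s_m$ is $p(s_m)e^{-\sigma(x-s_m)}$. We call the slope *standard* if $\sigma=-V'(\xi)$ for some $\xi\in[s_{m-1},s_m]$. This includes the secant and tangent tails of [1]. Every definition and assumption for the right tail is understood to be mirrored on the left.

### C. Limitations of the Existing Analysis

The argument in [1] treats a new point in a tail as a harmless perturbation. However, such a point can create a very long cell with a large proposal mass.

**Proposition 1.** *There is a positive log-concave $C^\infty$ density on $[0,\infty)$, with every derivative bounded, for which the following holds. With the constant or trapezoid construction, standard slopes and $\mathcal S_0=\{0,1\}$, almost surely $D_t$ does not tend to zero.*

The proof is in Appendix G. Thus smoothness alone does not give almost sure $L_1$ convergence.

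## III. Exact Asymptotics of IA²RMS

### A. Assumptions

**Assumption 1.** The density $p$ is positive and continuous on $\mathcal X$, and $C^1$ if the tangent construction is used. The set $\mathcal S_0$ has at least two points and contains every finite endpoint of $\mathcal X$. If $\mathcal X$ is unbounded on the right, then:

- $V$ is not affine on any right half-line;
- $\sigma>0$ is a measurable function of the support set;
- along every increasing sequence of support sets starting at $\mathcal S_0$, the mass $p(s_m)/\sigma$ is bounded, and $\sigma$ and $1/\sigma$ are bounded if $s_m$ is bounded.

**Assumption 2.** Assumption 1 holds and $p\in C^2(\mathcal X)$. If $\mathcal X$ is unbounded on the right, there are $x_*,\eta,K>0$ such that
$$-xV'(x)\ge1+\eta,\qquad |V(x)|^{-K}\le x^2|V''(x)|\le K|xV'(x)|\qquad(x\ge x_*),\tag{2}$$
and the slope is standard whenever $s_{m-1}\ge x_*$.

On a compact interval, the only requirement on the target is that it be positive and $C^2$. Condition (2) holds for finite Gaussian mixtures and for Student densities, including the Cauchy density. It also holds for the right tails of log-normal densities, and of gamma and Weibull densities with shape different from one. It fails for Laplace, logistic and doubly exponential tails.

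Given (2), standard slopes satisfy all the slope conditions if $\mathcal S_0$ has two points beyond $x_*$. For other initial sets a standard slope can have the wrong sign, so a safeguard is needed. One valid choice is the larger of the standard value and $1/(1+|s_m|)$.

We say that $g$ has *zeros of finite order* if, near each zero $z$, it lies between two positive multiples of $|x-z|^\nu$ for some $\nu>0$. This holds whenever $p$ is real analytic on $\mathcal X$ and $g\not\equiv0$.

### B. Convergence of the Proposal and Computational Cost

We first record the qualitative conclusions of [1] that hold without (2).

**Proposition 2.** *Under Assumption 1, for every $x_0\in\mathcal X$, almost surely $\pi_t\to p$ uniformly on compact sets. Moreover, the law of $x_n$ converges to $p$ in total variation.*

Our main result is the following.

**Theorem 1.** *Use any construction of Table I, with $\kappa$ as in Table II. Under Assumption 2, the integral $G=\int_{\mathcal X}g^{1/\alpha}$ is finite. For every $x_0\in\mathcal X$, the following hold almost surely.*

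*(a) For every interval $U\subseteq\mathcal X$,*
$$t^{-1/\alpha}\,\#(\mathcal S_t\cap U)\longrightarrow\kappa\int_Ug^{1/\alpha}.$$
*In particular, $t^{-1/\alpha}m_t\to\kappa G$.*

*(b) We have $D_t\to0$ and $t^{-1/\alpha}\sum_{j<t}D_j\to\kappa G$.*

*(c) If $g$ has zeros of finite order, then*
$$t^{r/\alpha}D_t\longrightarrow\kappa G/\alpha .$$

**TABLE II. Orders and constants, with $\zeta=(1+i\sqrt{23})/6$**

| Construction | $m_t$ | $D_t$ in (c) | $\kappa$ | $\kappa^\alpha/\alpha$ |
|---|---|---|---|---|
| Constant | $t^{1/2}$ | $t^{-1/2}$ | $\sqrt\pi\approx1.772$ | $\pi/2\approx1.57$ |
| Secant, trapezoid | $t^{1/3}$ | $t^{-2/3}$ | $\frac43\Gamma(\frac23)\approx1.805$ | $\approx1.96$ |
| Tangent | $t^{1/3}$ | $t^{-2/3}$ | $3\lvert\Gamma(\zeta+\frac13)/\Gamma(\zeta)\rvert^2\approx2.483$ | $\approx5.10$ |

Part (a) corrects the statement in [1, Section III-B] that the number of support points stays bounded. It diverges whenever $G>0$. The normalized support set then has limiting density $g^{1/\alpha}/G$. None of the limits depends on $x_0$ or on the admissible set $\mathcal S_0$.

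### C. Comparison With the Best Support Set

The density $g^{1/\alpha}/G$ is the one prescribed by the classical principle of error equidistribution (see [6], [14]). IA²RMS reaches it without being given $g$. Its spacings are random, and this costs at most a constant factor.

Let $D^*(m)$ be the infimum of the $L_1$ error over all $m$-point support sets containing the finite endpoints, with the same construction and arbitrary exponential tails.

**Corollary 1.** *Under the hypotheses of Theorem 1(c), almost surely*
$$m_t^{\,r}D_t\to\frac{\kappa^\alpha}{\alpha}G^\alpha,\qquad\limsup_{t\to\infty}\frac{D_t}{D^*(m_t)}\le\frac{\kappa^\alpha}{\alpha}.$$

The factor $\kappa^\alpha/\alpha$, given in Table II, does not depend on the target.

### D. Asymptotic Independence of the Samples

The experiments in [1] show correlations close to zero. The next result quantifies this observation.

**Corollary 2.** *Under Assumption 2, for every $x_0\in\mathcal X$, the chain can be coupled with an i.i.d. sequence $\tilde x_1,\tilde x_2,\dots$ of density $p$ so that $\#\{n\le N:x_n\ne\tilde x_n\}$ is $o_P(N^{1/2})$ for the constant construction and $O_P(N^{1/3})$ for the other three. Hence, for every bounded measurable $f$,*
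$$N^{-1/2}\sum_{n\le N}\Big(f(x_n)-\int fp\Big)\Rightarrow\mathcal N(0,\operatorname{Var}_pf).$$

## IV. Numerical Results

We compare Theorem 1(a) with the simulations published in [1, Section IV-A]. No new simulations were run. The target is
$$0.3\,\mathcal N(-5,1)+0.3\,\mathcal N(1,1)+0.4\,\mathcal N(7,1),$$
and the chain has $N=5000$ steps. Every iteration that is not a step adds a support point, so $t/N\to1$ and the prediction is $\kappa GN^{1/\alpha}$. We evaluated $G$ by coarse quadrature. There are no fitted parameters.

**TABLE III. Size of the final proposal**

| Construction | $G$ (approx.) | Prediction | Average in [1, Table V] |
|---|---|---|---|
| Constant | 2.54 | 318 | 317.5 |
| Secant | 2.79 | 86 | 85.6 |
| Trapezoid | 3.00 | 93 | 92.1 |
| Tangent | 2.21 | 94 | 102.1 |

The first three rows agree to about one percent, and the last to about eight percent. For the trapezoid construction, the theorem also predicts about 33 points in the region $p''<0$, where short chords lie below the target. The second test, which acts where the proposal is too small, added 33.11 points on average [1, Table VI]. These comparisons are illustrations and are not used in the proofs.

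## V. Conclusions

For positive $C^2$ targets with regular tails, we have found the size, the distribution and the accumulated error of the IA²RMS support set, with exact constants. When $g$ has zeros of finite order, the current error is also determined, and it is asymptotically within a universal factor of the optimum. The results are asymptotic and concern a fixed target. They do not cover the nonlocal ARMS construction, Pareto tail pieces, targets with zeros, or a Gibbs sampler that restarts the adaptation after a few iterations.

## Appendix A. The Support Set as a Fragmentation Process

Let $T_0,T_1,\dots$ be independent unit exponential variables, independent of the run. Let iteration $t$ last for a time $T_t/c_t$, where $c_t=\int\pi_t$. We denote this continuous time by $u$. Candidates then arrive with intensity $\pi(x)\,dx\,du$.

We use the following standard fact, obtained by a time change to a Poisson process.

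**(F)** If a counting process has a continuous compensator, then almost surely either both stay bounded, or both diverge and their ratio tends to one.

**Lemma 1.** *Under Assumption 1, for any $x_0$, almost surely the clock does not explode, there are infinitely many steps, and some MH candidate is accepted.*

*Proof.* The tail masses are bounded along each path. By (F), only finitely many candidates are drawn from the tails in a bounded time. Only these candidates and $x_0$ can enlarge $[s_1,s_m]$, and on a bounded interval all the pieces $\pi_I$ are uniformly bounded. Thus the total rate is bounded on bounded time intervals, and there is no explosion.

Fix a compact interval. Along a given path, the cells that ever meet it lie in a bounded set. A tail piece that meets it has a bounded endpoint and a bounded slope. Hence $\pi$ is bounded below on this interval, uniformly in time.

It follows that the step intensity $\int q$ is bounded below. So is the acceptance intensity at $x_0$, which equals $\int\min\{q(y),\,p(y)q(x_0)/p(x_0)\}\,dy$. Now apply (F). ∎

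Call a run *stationary* if $x_0\sim p$. The *support history* consists of the support sets so far and the record of which iterations were steps.

**Lemma 2.** *In a stationary run, the current state has density $p$ given the support history. In continuous time, the support set is a Markov process that gains a point at $y$ with intensity*
$$\lambda(y)=|\pi(y)-p(y)|\,\min\{1,\pi(y)/p(y)\}.\tag{3}$$

*Proof.* We use induction and the argument of [4, Theorem 1]. The rejection test does not involve the current state. It adds $y$ with sub-probability density $(\pi-p)_+(y)/c_t$, and passes $x'$ with sub-probability density $q(x')/c_t$.

Let $\rho(x,x')$ be the MH acceptance probability. Detailed balance reads $p(x)q(y)\rho(x,y)=p(y)q(x)\rho(y,x)$. On a step, the new state $x$ and the discarded point $y$ therefore have joint sub-probability density
$$\frac{p(x)q(y)(1-\rho(x,y))+p(y)q(x)\rho(y,x)}{c_t}=\frac{p(x)q(y)}{c_t}.$$
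So the new state has density $p$ and is independent of $y$ and of the second test. This completes the induction. Multiplying by the clock rate $c_t$ gives the intensity $(\pi-p)_++q\beta$, which equals (3). ∎

On a cell $I$, the intensity (3) is a function $\lambda_I$ that depends only on $I$. Put
$$\Lambda(I)=\int_I\lambda_I,\qquad e(I)=\int_I|\pi_I-p|.$$
In a stationary run, each cell $I$ thus lives for an exponential time of rate $\Lambda(I)$, and then splits at a point of density $\lambda_I/\Lambda(I)$. The cells present at any stopping time evolve independently.

**Reduction to stationary runs.** Start from a fixed $x_0$ and consider the first accepted MH candidate, which exists by Lemma 1. Condition on the earlier history and on whether $x_0$ is then added to the support set. The new state has a density. Since $p>0$, the law of the remaining run is absolutely continuous with respect to that of a stationary run from the new support set. That set still satisfies our assumptions.

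Absolute continuity preserves almost sure statements, convergence in probability to a constant, and tightness. Our limits are unaffected by finitely many initial iterations. We may therefore work with stationary runs in the rest of this appendix and in Appendices B–D.

Call a split *$w$-separated* if its point is at least $w/8$ from both ends of its cell. Any two such points are at least $w/8$ apart, because one of them lies outside the interior of the other's cell. We record two consequences.

**(S)** Inside a cell $J$, at most $8|J|/w$ splits are ever $w$-separated. A split whose density is at most $1/w$ is $w$-separated with probability at least $3/4$.

**Lemma 3.** *Under Assumption 1, almost surely the intervals $[s_1,s_m]$ exhaust $\mathcal X$. Inside each cell $J$, the largest rate $\Lambda(I)$ of a current cell tends to zero, and $\pi\to p$ uniformly on $J$.*

*Proof.* Suppose that $\mathcal X$ is unbounded on the right and that $s_m\le\bar b$ forever. Then $(s_m,\sigma)$ stays in a compact set with $\sigma>0$. The intensity of new points beyond $\bar b$ is continuous in $(s_m,\sigma)$. It is positive because $V$ is not affine there. So it is bounded below, which contradicts (F).

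Inside $J$, the functions $\lambda_I$ are uniformly bounded. Cells with $\Lambda(I)\ge\varepsilon$ therefore have uniformly bounded split densities. By (S), only finitely many such cells are created, and each splits in finite time. Hence the largest rate tends to zero.

Finally, $\Lambda(I)$ and $\sup_I|\pi_I-p|$ are continuous functions of the endpoints of $I$ on a compact triangle, with value zero on its diagonal. The second vanishes wherever the first does. This gives uniform convergence. ∎

Lemma 3 proves the first assertion of Proposition 2. By dominated convergence, it also gives
$$D_t^-:=\int(p-\pi_t)_+\to0\quad\text{almost surely}.\tag{4}$$

## Appendix B. Uniform Bounds Inside a Cell

Assumption 2 is in force in Appendices B–E. For bounded intervals, define
$$B(I)=|I|^\alpha\sup_Ig,\qquad Q(J)=C_0\exp\Big(C_0|J|\sup_J|V'|\Big),\qquad A(J)=Q(J)\sup_Jg,$$
where $C_0$ is a sufficiently large absolute constant. Splitting a cell cannot increase the sum of $B(I)$ over the cells.

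**Lemma 4.** *For intervals $I'\subseteq I\subseteq J$, with $Q=Q(J)$,*
$$Q^{-1}e(I)\le\Lambda(I)\le e(I)\le QB(I),\qquad e(I)\ge Q^{-1}|I'|^\alpha\inf_{I'}g,\tag{5}$$
$$\|\lambda_I\|_\infty^\alpha\le A(J)\,\Lambda(I)^r.\tag{6}$$

*Proof.* Let $f=\pi_I-p$ for the constant and trapezoid constructions. For the other two, let $f=p(a)(\log\pi_I-V)$, where $a$ is the left end of $J$.

On $I$, both $p$ and $\pi_I$ are within a factor $\Delta=\exp(|J|\sup_J|V'|)$ of $p(a)$. Hence $|f|$, $|\pi_I-p|$ and $\lambda_I$ are pointwise comparable, up to absolute constants and fixed powers of $\Delta$. So are $|f^{(r)}|$ and $g$. It suffices to prove three estimates for $f$. Let $M=\sup_I|f^{(r)}|$.

First, $f$ has a zero in the closure of $I$, and so does $f'$ when $r=2$. Thus $\|f\|_\infty\le M|I|^r$.

Second, if $|f^{(r)}|\ge M'>0$ on $I'$, then for an absolute $c>0$,
$$|f|\ge cM'|I'|^r\quad\text{on at least half of }I'.\tag{7}$$
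Indeed, if $\{|f|\le y\}\cap I'$ has measure at least $|I'|/2$, it contains $r+1$ points at mutual distances at least $|I'|/8$. Their $r$-th divided difference has modulus at least $M'/r!$ and at most $Cy|I'|^{-r}$. These two estimates give (5).

Third, we need an interpolation inequality of Gagliardo–Nirenberg type. Take a subinterval of length $h\le|I|$ whose closure contains a maximum point of $|f|$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $r$ give
$$\|f\|_\infty\le C_1(\|f\|_1/h+Mh^r),\qquad C_1\ge1.$$
If $f\ne0$, choose $h^r=\|f\|_\infty/(2C_1M)$, which is allowed by the first estimate. This yields $\|f\|_\infty^\alpha\le CM\|f\|_1^r$, and hence (6). ∎

Start the fragmentation from a single cell $J$. Let $Z_J(u)$ be the number of splits up to time $u$. Let $R_J(u)$, $D_J(u)$ and $B_J(u)$ be the sums of $\Lambda(I)$, $e(I)$ and $B(I)$ over the current cells. The compensator of $Z_J$ is $\int_0^uR_J$, and $B_J$ is nonincreasing.

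**Lemma 5.** *Let $\ell=|J|A(J)^{1/\alpha}$ and $Y_J=\sup_{u>0}u^{-1/\alpha}\big(Z_J(u)+\int_0^uR_J\big)$. For an absolute constant $C$,*
$$\mathbb EZ_J(u)^2\le C(1+\ell^2u^{2/\alpha}),\qquad\limsup_{u\to\infty}\frac{Z_J(u)}{u^{1/\alpha}}\le C\ell\ \text{ a.s.},\qquad\mathbb EY_J\le C\ell.$$

*Proof.* If $A(J)=0$, nothing splits. Otherwise fix $u$ and put $w=(4A(J)u)^{-1/\alpha}$. Call a cell *fast* if $\Lambda(I)\ge1/(4u)$, and *slow* otherwise. By (6), a fast cell has split density at most $1/w$.

Explore the tree of cells in breadth-first order.

- At a fast cell, reveal its split and retain both children. Record a failure if the split is not $w$-separated.
- At a slow cell, reveal its lifetime. If it exceeds $u$, discard the descendants. Otherwise record a failure and retain both children.

Each exploration fails with conditional probability at most $1/4$. Every cell that splits by time $u$ is an internal node of the retained tree.

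If $Z_J(u)\ge n$, this binary tree has more than $n$ nodes. So at least $n/2$ of the first $n$ explored nodes are internal. By (S), all but $8|J|/w$ of these are failures. If $n\ge64|J|/w$, there are then at least $3n/8$ failures. The Azuma–Hoeffding inequality gives
$$\mathbb P(Z_J(u)\ge n)\le e^{-n/32}\qquad\text{for integers }n\ge64\,\ell(4u)^{1/\alpha}.\tag{8}$$
The first claim follows. The second follows from Borel–Cantelli at dyadic times.

For the third, rescale time so that $\ell=1$. Then $R_J\le1$ by (5). The interval $[2^{-j-1},2^{-j}]$ contributes at most $C2^{-j(1-1/\alpha)}$ to $\mathbb EY_J$, and these terms are summable over $j\ge0$.

For $u\ge1$, a union bound in (8) gives $\mathbb E\sup_{j\ge0}2^{-j/\alpha}Z_J(2^j)\le C$. Also, the martingale $Z_J(u)-\int_0^uR_J$ has second moment $\mathbb EZ_J(u)\le Cu^{1/\alpha}$. Its values at $u=2^j$, divided by $2^{j/\alpha}$, therefore have summable absolute means. Monotonicity between dyadic times completes the proof. ∎

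## Appendix C. The Exact Law Inside a Cell

Write $G_U=\int_Ug^{1/\alpha}$ and $D_J^-(u)=\int_J(p-\pi)_+$.

**Lemma 6.** *For the fragmentation of a cell $J$, the following hold almost surely.*

*(a) For each interval $U\subseteq J$, the number of split points in $U$ by time $u$ is $(\kappa G_U+o(1))u^{1/\alpha}$.*

*(b) $u^{-1/\alpha}\int_0^uD_J\to\kappa G_J$.*

*(c) If $g$ has zeros of finite order, then $u^{r/\alpha}D_J(u)\to\kappa G_J/\alpha$.*

*(d) For the constant construction, $\int_0^uD_J^-=o(u^{1/2})$.*

*Proof.* **1) The self-similar model.** Suppose that a cell of length $h$ splits at rate $h^\alpha$, at a relative position of density $\varphi$. Let $M(y)$ be the mean number of cells at time $y$, starting from a unit cell. By [12, (8)–(9)],
$$M(y)=\sum_{k\ge0}\frac{(-y)^k}{k!}\prod_{j=0}^{k-1}\psi(j\alpha),\qquad\psi(s)=1-\int_0^1\big(z^s+(1-z)^s\big)\varphi(z)\,dz.$$
For the three rows of Table II, $\psi(s)$ equals
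$$\frac{s-1}{s+1},\qquad\frac{(s-1)(s+6)}{(s+2)(s+3)},\qquad\frac{(s-1)(s^2+s+6)}{(s+1)(s+2)(s+3)}.$$
Accordingly, $M(y)$ equals
$${}_1F_1(-\tfrac12;\tfrac12;-y),\qquad{}_2F_2(-\tfrac13,2;\tfrac23,1;-y),\qquad{}_3F_3(-\tfrac13,\zeta,\bar\zeta;\tfrac13,\tfrac23,1;-y).$$

In each case the first upper parameter is $a_1=-1/\alpha$, the other upper parameters $a_j$ have positive real parts, and no two differ by an integer. With lower parameters $b_j$, the large-argument expansion [13, §16.11] gives
$$M(y)=y^{1/\alpha}\prod_j\frac{\Gamma(b_j)}{\Gamma(b_j+1/\alpha)}\prod_{j\ge2}\frac{\Gamma(a_j+1/\alpha)}{\Gamma(a_j)}+O(1)=\kappa y^{1/\alpha}+O(1).\tag{9}$$
By continuity, the error is bounded uniformly over $y\ge0$.

**2) The count when $\inf_Jg>0$.** Constants in this step may depend on $J$. By (5), $R_J$ is comparable to the nonincreasing sum $\sum_I|I|^\alpha$. Thus $u\sum_I|I|^\alpha\le C\int_0^uR_J$. By Lemma 5, there is a finite random $\Xi$ such that, at all times $u\ge1$,
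$$1+Z_J(u)\le\Xi u^{1/\alpha},\qquad\sum_I|I|^\alpha\le\Xi u^{-r/\alpha}.\tag{10}$$
In particular, the largest cell length decays at least as a power of $u$.

Fix $\varepsilon\in(0,1)$ and $L\ge1$. We estimate $Z_J(u)$ conditionally on the history $\mathcal F_{\varepsilon u}$. Call a cell present at time $\varepsilon u$ *short* if its length is at most $Lu^{-1/\alpha}$. By (10), the other cells have total length at most $\Xi\varepsilon^{-r/\alpha}L^{-r}$. By Lemma 5, they contribute at most $Cu^{1/\alpha}$ times this length to the conditional mean.

Let $I=(a,a+h]$ be short. By (1) and (3), each descendant of length $h'$ splits at relative position $z$ with intensity $h'^\alpha(g(a)\varphi(z)+o(1))$, uniformly as $u\to\infty$. Couple this process with the self-similar model run at speed $g(a)$.

While the two processes agree, they separate at rate $o(h^\alpha)$, since $\sum h'^\alpha\le h^\alpha$. As $uh^\alpha\le L^\alpha$, they agree for a time $u$ with probability $1-o(1)$. Both split counts are dominated by Poisson variables of mean $CL^\alpha$, so their means differ by $o(1)$. The cell $I$ therefore contributes
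$$M\big(g(a)h^\alpha(1-\varepsilon)u\big)-1+o(1).$$

Now use (9), (10) and the convergence of Riemann sums. We obtain
$$u^{-1/\alpha}\,\mathbb E[Z_J(u)\mid\mathcal F_{\varepsilon u}]=\kappa(1-\varepsilon)^{1/\alpha}G_J+O\big(\Xi\varepsilon^{1/\alpha}+\Xi\varepsilon^{-r/\alpha}L^{-r}\big)+o(1),\tag{11}$$
where the implied constant does not depend on $\varepsilon$ or $L$.

By independence of the cells and Lemma 5, the conditional variance of $u^{-1/\alpha}Z_J(u)$ is at most
$$C\sum_I\big(u^{-2/\alpha}+|I|^2\big)\le Cu^{-2/\alpha}\big(1+Z_J(\varepsilon u)\big)+C|J|\max_I|I|,$$
where $I$ runs over the cells at time $\varepsilon u$. Restrict to the $\mathcal F_{\varepsilon u}$-measurable event that (10) holds at that time with a fixed integer in place of $\Xi$. On this event the variance bound decays as a power of $u$.

Apply Chebyshev's inequality and Borel–Cantelli along $u=\gamma^j$, for a fixed $\gamma>1$, and take the union over the integers. It follows that $u^{-1/\alpha}Z_J(u)$ differs from the left side of (11) by $o(1)$ along this sequence. Let $L\to\infty$, then $\varepsilon\to0$, then $\gamma\downarrow1$, each through a countable set. Since $Z_J$ is monotone, $u^{-1/\alpha}Z_J(u)\to\kappa G_J$.

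**3) The error when $\inf_Jg>0$.** The largest cell length tends to zero, so (1) and (3) give $D_J\sim R_J\sim B_J$. By (F) and step 2, the integral of each is asymptotic to $\kappa G_Ju^{1/\alpha}$. Since $B_J$ is nonincreasing, the monotone density theorem gives $B_J(u)\sim(\kappa G_J/\alpha)u^{-r/\alpha}$. This proves (b) and (c) in this case. For the constant construction, $p$ is monotone on $J$, so $D_J^-=0$.

**4) General cells.** If $\Lambda(I)=0$, then $\pi_I=p$ on $I$, and so $B(I)=0$. The compactness argument of Lemma 3 gives $\max_IB(I)\to0$.

Fix $\varepsilon>0$. By uniform continuity of $g$, there is a finite stopping time at which every cell satisfies either $\inf_Ig>0$ or $\sup_Ig\le\varepsilon$. Steps 2 and 3 apply to cells of the first kind.

Each remaining cell has $A(I)\le Q(J)\varepsilon$. By Lemma 5, (F) and (5), the upper limits of
$$u^{-1/\alpha}Z_I(u),\qquad u^{-1/\alpha}\int_0^uR_I,\qquad u^{-1/\alpha}\int_0^uD_I$$
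are at most $C_J\varepsilon^{1/\alpha}|I|$. Also $G_I\le\varepsilon^{1/\alpha}|I|$. Summing over these cells and letting $\varepsilon\to0$ proves (b), (d), and (a) for $U=J$.

The latter statement applies to each of the countably many cells ever created. The cells containing the endpoints of a general $U$ have $G_I\le B(I)^{1/\alpha}\to0$. This proves (a).

Suppose now that $g$ has zeros of finite order. Then every $I\subseteq J$ contains an interval $I'$ with $|I'|\ge c_J|I|$ and $\inf_{I'}g\ge c_J\sup_Ig$. For a short interval near a zero, take the quarter of $I$ farthest from that zero. For the other intervals, use compactness and the fact that there are finitely many zeros.

By (5), $e(I)$, $\Lambda(I)$ and $B(I)$ are now comparable, with constants depending only on $J$. Monotonicity of $B_I$ gives $uD_I(u)\le C_J\int_0^uR_I$. The remaining cells therefore contribute at most $C_J\varepsilon^{1/\alpha}$ to the upper limit of $u^{r/\alpha}D_J(u)$. Letting $\varepsilon\to0$ proves (c). ∎

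## Appendix D. Control of the Tails and Proof of Theorem 1

Suppose that $\mathcal X$ is unbounded on the right. Let $b_0<b_1<\cdots$ be the successive values of $s_m$, and let $\tau_k$ be the time at which $b_k$ appears. By Lemma 3, $b_k\to\infty$. The cell $J_k=(b_k,b_{k+1}]$ is created at time $\tau_{k+1}$.

**Lemma 7.** *Almost surely there is a summable sequence $(\varepsilon_k)$ such that, for all large $k$:*

*(i) $G_{J_k}\le\varepsilon_k$;*

*(ii) at all times $u\ge\tau_{k+1}$, $J_k$ contains at most $\varepsilon_ku^{1/\alpha}$ support points, and $\int_{J_k}|\pi-p|\le\varepsilon_ku^{-r/\alpha}$;*

*(iii) at all times $u\in[\tau_k,\tau_{k+1})$, $\int_{b_k}^\infty|\pi-p|\le\varepsilon_ku^{-r/\alpha}$.*

*Proof.* **1) Consequences of (2).** Put $v=-V$, $\theta(x)=-xV'(x)$ and $\mu(x)=xp(x)$. Enlarge $x_*$ so that $v\ge2$ beyond it. In that region $V''$ has a constant sign, and
$$(x/y)^K\le V'(y)/V'(x)\le(y/x)^K\qquad(y\ge x).\tag{12}$$
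Moreover, $|\theta'|\le(K+1)v'$ and $(\log\mu)'=-(1-1/\theta)v'$. Together with $\theta\ge1+\eta$, these give
$$\theta\le Cv,\qquad\mu\le Ce^{-cv},\qquad\int_x^\infty p\le\mu(x)/\eta.\tag{13}$$
Also, $\mu$ is decreasing. Write $v_k=v(b_k)$ and $\mu_k=\mu(b_k)$. Below we consider only indices with $b_{k-1}\ge x_*$.

**2) The rate in the tail.** While $s_m=b=b_k$, we have $\sigma=|V'(\xi)|\ge1/b$ for some $\xi\in[b_{k-1},b_k]$. On $[b,\infty)$, let $f=|\log\pi-V|$. Since $V''$ has a constant sign, $f$ is convex, with $f(b)=0$ and $f'(b)=\big|\sigma-|V'(b)|\big|$. Formula (3) reads $\lambda=\pi(1-e^{-f})$. We claim that
$$c\,v_k^{-K-2}\,\frac{p(b)}\sigma\le\int_b^\infty\lambda\le\frac{p(b)}\sigma\le\mu_k.\tag{14}$$

Only the first inequality needs proof. If $\sigma\ge2|V'(b)|$, then $f(x)\ge\sigma(x-b)/2$, so the integral is at least $p(b)/(3\sigma)$.

Otherwise put $h=1/|V'(b)|$. Then $\sigma h<2$ and $b/(Cv_k)\le h\le b$. On $[b,b+h]$, (12) gives $v\le v_k+2^K$, and so (2) gives $|V''|\ge cv_k^{-K}b^{-2}$. Hence $f\ge cv_k^{-K-2}$ beyond $b+h$. The proposal mass there is at least $e^{-2}p(b)/\sigma$. This proves (14).

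**3) The new cells.** Let $E_k=\sigma(b_{k+1}-b_k)$, with $\sigma$ taken just before $\tau_{k+1}$. By (14), its conditional density given the past is at most $Cv_k^{K+2}e^{-y}$ for $y>0$. Put $L_k=\log(kv_k)$. By Borel–Cantelli, $E_k\le CL_k$ for all large $k$.

Since $\sigma\ge1/b_k$, we have $b_{k+1}/b_k\le1+E_k$. By (12), the values of $|V'|$ on $[b_{k-1},b_{k+1}]$ then agree up to a factor $L_k^C$. Consequently, for large $k$,
$$L_k^{-C}E_k\le v_{k+1}-v_k\le|J_k|\sup_{J_k}|V'|\le L_k^{C}.\tag{15}$$

The density bound also shows that $E_k\ge cv_k^{-K-2}$ with conditional probability at least $1/2$. By the strong law for bounded martingale differences, this occurs for at least $k/3$ of the first $k$ indices, for all large $k$. Summing (15) gives $v_k\ge ck\,v_k^{-K-2}L_k^{-C}$. Hence $k\le v_k^C$ eventually, and $L_k=O(\log v_k)$.

Together with (13) and (15), this has two consequences.

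- The series $\sum_k\mu_k^\delta$ converges for every $\delta>0$.
- Each of $k$, $v_k$, $Q(J_k)$, $b_{k+1}/b_k$ and $p(b_k)/p(b_{k+1})$ is $\mu_k^{o(1)}$.

Here $\mu_k^{o(1)}$ denotes a positive quantity whose logarithm is $o(|\log\mu_k|)$.

By (2) and (13), $\theta$ and $x^2|V''|$ are $\mu_k^{o(1)}$ uniformly on $J_k$. The same holds for $x^2p''/p=\theta^2+x^2V''$, which lies between $\theta^2/2$ and $C\theta^2$ for large $x$. This is clear if $V''>0$. If $V''<0$, it follows from $\theta\to\infty$ and $x^2|V''|\le K\theta$. Thus, for all four constructions,
$$g=p(b_k)\,b_k^{-r}\mu_k^{o(1)}\ \text{ uniformly on }J_k,\qquad A(J_k)|J_k|^\alpha\le\mu_k^{1+o(1)}.\tag{16}$$
In particular, $G_{J_k}\le\mu_k^{1/\alpha+o(1)}$.

**4) The creation times.** By (14), throughout $[\tau_k,\tau_{k+1})$ the tail rate lies between
$$\underline\mu_k=c\,v_k^{-K-2}\,p(b_k)\Big/\max_{[b_{k-1},b_k]}|V'|$$
and $\mu_k$. Both bounds are known at time $\tau_k$, and $\underline\mu_k=\mu_k^{1+o(1)}$. By Borel–Cantelli, eventually
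$$k^{-2}/\mu_k\le\tau_{k+1}-\tau_k\le k^2/\underline\mu_k.$$
Summing, and using that $\mu_k$ decreases, gives $\tau_{k+1}=\mu_k^{-1+o(1)}$.

**5) Conclusion.** Apply Lemma 5 conditionally at time $\tau_{k+1}$. Markov's inequality, Borel–Cantelli and (16) give, for large $k$,
$$Y_{J_k}\le k^2|J_k|A(J_k)^{1/\alpha}\le\mu_k^{1/\alpha+o(1)}.$$
At time $u=\tau_{k+1}+s$, the number of support points in $J_k$, divided by $u^{1/\alpha}$, is at most $\tau_{k+1}^{-1/\alpha}+Y_{J_k}\le\mu_k^{1/\alpha+o(1)}$.

By (5) and (16), $e(I)$, $\Lambda(I)$ and $B(I)$ agree up to a factor $\mu_k^{o(1)}$, uniformly over $I\subseteq J_k$. Monotonicity of $B_{J_k}$ then gives, uniformly in the age $s$,
$$D_{J_k}(s)\le\mu_k^{1+o(1)},\qquad s^{r/\alpha}D_{J_k}(s)\le\mu_k^{o(1)}Y_{J_k}.$$
Since $u^{r/\alpha}\le\tau_{k+1}^{r/\alpha}+s^{r/\alpha}$, we get $u^{r/\alpha}D_{J_k}(s)\le\mu_k^{1/\alpha+o(1)}$.

Finally, during $[\tau_k,\tau_{k+1})$ the error beyond $b_k$ is at most $(1+1/\eta)\mu_k$, by (13) and (14). Its product with $u^{r/\alpha}$ is again at most $\mu_k^{1/\alpha+o(1)}$. All three claims hold with $\varepsilon_k=\mu_k^{1/(2\alpha)}$. ∎

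**Proof of Theorem 1.** Lemma 7(i) gives $G<\infty$. Apply Lemma 6 to the initial cells and to the first $k$ cells created in each tail. By Lemma 7, the rest of a tail contributes at most $\sum_{j\ge k}\varepsilon_j$ to the rescaled count and to the rescaled error, at all sufficiently late times. Letting $k\to\infty$ proves (a), (b) and (c) in continuous time, with an integral in place of the sum in (b). Convergence of the error to zero follows from Lemmas 3 and 7.

Iteration $t$ begins at time $u_t=\sum_{j<t}T_j/c_j$. Since $|c_j-1|\le D_j\to0$, we have $u_t/t\to1$. This gives (a) and (c).

For (b), the integral of the error up to $u_t$ is $\sum_{j<t}w_jT_j$, where $w_j=D_j/c_j$. Condition on the run. The weights are bounded, so $\sum_jw_j^2/(1+\sum_{i\le j}w_i)^2<\infty$. Kolmogorov's criterion and Kronecker's lemma give
$$\sum_{j<t}w_jT_j=(1+o(1))\sum_{j<t}D_j+O(1).$$
This proves (b). The reduction in Appendix A extends the result to every $x_0$. ∎

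For the constant construction, the same argument with Lemma 6(d) gives
$$\sum_{j<t}D_j^-=o(t^{1/2})\quad\text{almost surely}.\tag{17}$$

## Appendix E. The Best Support Set

**Proof of Corollary 1.** The hypotheses imply $G>0$, and the first limit follows from Theorem 1. It remains to show that $\liminf_m m^rD^*(m)\ge G^\alpha$. This is the usual equidistribution bound, which we prove for completeness.

It suffices to consider a sequence of support sets, of sizes $m$, whose errors $D$ tend to zero. We use the sublevel estimate (7) and the inequality $|e^W-e^V|\ge p\,(1-e^{-|W-V|})$. They show that, on any compact interval of positive length beyond $x_*$, $p$ is at a positive $L_1$ distance from all exponential functions. Hence the intervals $[s_1,s_m]$ exhaust $\mathcal X$.

Let $U$ be a finite union of compact intervals on which $g>0$. The same two estimates show that the longest intersection of a cell with a component of $U$ tends to zero. By (1) and Hölder's inequality,
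$$G_U+o(1)=\sum_{I\subseteq U}e(I)^{1/\alpha}\le m^{r/\alpha}D^{1/\alpha}.$$
Let $U$ increase to $\{g>0\}$. ∎

## Appendix F. Convergence of the Chain

Consider the step that produces $x_n$. Let $q$ and $\beta$ refer to the proposal used in that step, and put
$$d_n=1-\int q=\int(p-\pi)_+,\qquad\delta_n=d_n+\beta(x_{n-1}).$$
Condition on the whole past and on the fact that the current iteration is a step. The candidate has density $q/\int q\ge q$, which is within total variation distance $d_n$ of $p$. Since $q\le p$, it is accepted with probability at least $q(x_{n-1})/p(x_{n-1})=1-\beta(x_{n-1})$. So the conditional law of $x_n$ is within distance $\delta_n$ of $p$.

In a stationary run, let $\mathcal G_n$ be the support history before this iteration, together with the fact that it is a step. Lemma 2 gives
$$\mathbb E[\delta_n\mid\mathcal G_n]=d_n+\int\beta p=2d_n.\tag{18}$$

**End of the proof of Proposition 2.** By (4), (18) and bounded convergence, $\delta_n\to0$ in probability in a stationary run. By the reduction in Appendix A, this holds from every $x_0$. Since $\delta_n\le2$, the total variation distance is at most $\mathbb E\delta_n\to0$. ∎

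**Proof of Corollary 2.** At each step, use fresh randomness to couple the conditional law of $x_n$ maximally with a variable $\tilde x_n$ of density $p$. Each $\tilde x_n$ has density $p$ given the past, so these variables are i.i.d. The conditional probability that $x_n\ne\tilde x_n$ is at most $\delta_n$.

We use an inequality of Lenglart type. For nonnegative variables $X_n$, increasing $\sigma$-fields $\mathcal H_n$ and $a,b>0$,
$$\mathbb P\Big(\sum_{n\le N}X_n\ge a\Big)\le\frac ba+\mathbb P\Big(\sum_{n\le N}\mathbb E[X_n\mid\mathcal H_n]>b\Big).\tag{19}$$
To prove it, keep only the terms for which the running sum of conditional means is at most $b$, and apply Markov's inequality.

The first $N$ steps take $(1+o(1))N$ iterations, because $m_t=o(t)$. By Theorem 1(b) and (17), $\sum_{n\le N}d_n$ is almost surely $O(N^{1/3})$ if $r=2$, and $o(N^{1/2})$ if $r=1$.

By (18) and (19), $\sum_{n\le N}\delta_n$ satisfies the same bounds in probability. This holds first for stationary runs, and then from every $x_0$ by the reduction. A second application of (19) gives the same bounds for the number of disagreements. The central limit theorem follows from the one for $(\tilde x_n)$. ∎

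## Appendix G. Failure of $L_1$ Convergence Without a Tail Condition

**Proof of Proposition 1.** Let $F(x)=e^{3x}$, $a_1=1$ and $a_{j+1}=F(F(F(a_j+1)))$. Let $\chi$ be a $C^\infty$ probability density supported in $[0,1]$. Define $V$, up to normalization, by
$$V'(0)=-1,\qquad V''(x)=-\sum_{j\ge1}2^{-j}\chi(x-a_j).$$
Then $V$ is concave, $-2\le V'\le-1$, and every derivative of $p$ is bounded. The function $V$ is affine on each $[a_j+1,a_{j+1}]$, but on no half-line.

Standard slopes lie in $[1,2]$, and concavity gives $\pi\ge p$ in the tail. So a tail point can be added only by the rejection test, at a location where $\pi>p$.

If $s_m$ stays bounded, then $(s_m,\sigma)$ stays in a compact set. The tail error is then bounded below, and $D_t\not\to0$.

Otherwise, let $b_k\to\infty$ be the successive values of $s_m$, and suppose that $D_t$ is bounded. When $b_{k+1}$ is added, the new cell has proposal mass at least
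$$\tfrac12\,p(b_k)(b_{k+1}-b_k)\ge c\,e^{-2b_k}(b_{k+1}-b_k).$$
This mass is at most $1+\sup_tD_t$, so $b_{k+1}\le F(b_k)$ for all large $k$.

For large $j$, let $b_k$ be the last value below $a_j+1$. Then $b_{k+1}$, $b_{k+2}$ and $b_{k+3}$ all lie in $[a_j+1,a_{j+1})$. Just before $b_{k+3}$ is added, the last two support points lie in this interval, on which $V$ is affine. Hence $\pi(b_{k+3})=p(b_{k+3})$, and that point had probability zero of being rejected. This contradiction shows that $D_t$ is unbounded in the second case. ∎
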